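# Characterizing the consistency of θ-augmented Dirichlet processes for means and quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A θ-augmented model reweights a nonparametric prior so that a functional receives a chosen subjective prior. Its consistency has been argued for bounded weights, but standard choices give unbounded ones. We ask when the data overrule the subjective prior if no bound is imposed. For a mean vector and a Dirichlet process proposal, the answer is one moment condition, formed from the halfspace depth of the base distribution. When it holds, every regular subjective prior is consistent. When it fails, every regular prior with tails no lighter than exponential is inconsistent. We assume that the base has a fractional moment, that the data are non-degenerate and lie in the closed convex hull of its support, and that the induced prior density is bounded near the truth. In dimension two or more, the negative result also assumes $E|X|\log(1+|X|)<\infty$. For a normal base the condition is finite variance. For a quantile of a continuous distribution, under local regularity conditions, consistency for all subjective priors is equivalent to a finite Kullback–Leibler divergence from the truth to the base.

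*Keywords:* Dirichlet process; Effective likelihood; Halfspace depth; Posterior consistency.

## 1 Introduction

We study the large-sample behaviour of Bayesian inference for a functional $\theta(F)$ when its marginal prior is imposed by reweighting. A proposal prior $\Pi$ for $F$ induces a density $q$ for $\theta$. Multiplying $\Pi$ by $m(\theta(F))$, where $m=p/q$, replaces $q$ by a subjective density $p$. Meng and Stephens (2022) call this θ-augmentation and recommend the Dirichlet process as the proposal. Since only a finite-dimensional marginal has changed, one expects the data to overrule any reasonable $p$. Our question is when they do.

The same reweighting underlies the marginally specified priors of Kessler, Hoff and Dunson (2015), who study its support and computation. Other ways of imposing prior information on moments are given by Bornn, Shephard and Solgi (2019) and by Gaffi, Lijoi and Prünster (2025). The closest result to ours is in Appendix A of Meng and Stephens (2022), where consistency is passed from the proposal to the augmented model when $m$ is bounded. That assumption excludes a Student prior for a mean under a normal base distribution. It also excludes the normal–inverse-gamma prior of their first simulation.

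General theory does not fill the gap. The theorem of Schwartz (1965) needs uniformly consistent tests, which do not exist for an unrestricted mean (Bahadur and Savage, 1956). Limit theorems for the Dirichlet posterior, such as those of Ray and van der Vaart (2021), do not control the rare events that an unbounded weight magnifies. That nonparametric priors can be inconsistent is classical (Freedman, 1963). Doss (1985) and Diaconis and Freedman (1986) showed it for location models with Dirichlet errors, the latter using a Cauchy base. The failure found here has a different source: a single extreme observation, combined with a base whose tails are too light.

We give necessary and sufficient conditions for means and for quantiles, under the assumptions stated in Section 2. For means, the base may be discrete or continuous and its tails need not be regular. Section 3 translates the condition into a choice of base. Section 4 gives three examples. In the first, the base and the subjective prior are both normal, and the posterior for the mean escapes to infinity at the speed of the most extreme observation. The longer proofs are in the appendices.

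## 2 Theory of consistency under θ-augmentation

### 2.1 The model and its effective likelihood

Let $X_1,X_2,\ldots$ be independent with distribution $F_0$, and put $\theta_0=\theta(F_0)$. The proposal is the Dirichlet process $\Pi=\mathrm{DP}(\phi,G)$, with precision $\phi>0$ and base distribution $G$. Its posterior $\Pi_n$ is the Dirichlet process with parameter $\phi G+\sum_{i\le n}\delta_{X_i}$ (Ferguson, 1973). Reweighting the joint law of $F$ and the data gives the augmented posterior
$$
\Pi_n^\star(\mathrm dF)=\frac{m(\theta(F))\,\Pi_n(\mathrm dF)}{\int m(\theta(F))\,\Pi_n(\mathrm dF)},\qquad m=p/q. \tag{1}
$$
This step does not require a dominated model. If $F_0\ll G$, the denominator is almost surely finite, because the law of the sample is absolutely continuous with respect to the prior predictive law. In general we take Eqn. (1) as the definition, and read a finite number divided by infinity as zero.

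When $\theta$ has a density $q_n$ under $\Pi_n$, its augmented posterior density is proportional to $pL_n$. Here $L_n=q_n/q$ is the *effective likelihood* of Meng and Stephens. We call the model *consistent* if, almost surely, $\Pi_n^\star(|\theta-\theta_0|>\zeta)\to0$ for every $\zeta>0$.

### 2.2 Means

Let $\theta(F)=\int x\,F(\mathrm dx)$ on $\mathbb R^d$. A vector of moments $\int h\,\mathrm dF$ is covered by passing to the images of $G$ and $F_0$ under $h$. Let $K$ be the closed convex hull of the support of $G$, and let $\Theta$ be its interior. We use three assumptions.

- **(A1)** $\int|y|^a\,G(\mathrm dy)<\infty$ for some $a\in(0,1]$.
- **(A2)** $F_0$ has a finite mean, $F_0(K)=1$, and $F_0$ is not carried by a hyperplane.
- **(A3)** $q$ is bounded in a neighbourhood of $\theta_0$.

Under (A1) and (A2), $\theta_0\in\Theta$, and $q$ exists and is positive on $\Theta$ (Appendix A). Assumption (A3) holds if $G$ has a bounded density. It also holds if $d=1$ and $\theta_0$ is outside the support of $G$, as when $G$ is discretized and $\theta_0$ is not a grid point (Appendix C).

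The halfspace depth of $t$ (Tukey, 1975) is
$$
D(t)=\inf\{G(H): H\text{ is a closed halfspace containing }t\}.
$$
For $d=1$ it is the smaller of the two tail probabilities at $t$. Fix $\varepsilon>0$ such that the closed ball of radius $\varepsilon$ about $\theta_0$ lies in $\Theta$. Define
$$
\Psi(x)=\sup\left\{\frac{\log D(\theta_0+s(x-\theta_0))}{\log(1-s)}:\ 0<s<1,\ s|x-\theta_0|>\varepsilon\right\},
$$
with $\sup\emptyset=0$. Our condition is
$$
E_{F_0}\Psi(X)<\infty. \tag{2}
$$
Since $D$ is bounded below on compact subsets of $\Theta$, changing $\varepsilon$ changes $\Psi(x)$ by $O(|x-\theta_0|)$. Condition (2) therefore does not depend on $\varepsilon$. It involves neither $\phi$ nor $p$.

To interpret $\Psi$, note that the proposal posterior gives weight above $s$ to one observation $x$ with probability about $(1-s)^n$. This moves the mean to about $t=\theta_0+s(x-\theta_0)$, where the factor $1/q$ rewards it by a power of $1/D(t)$. Up to a constant, $\Psi(x)$ is the sample size at which the cost exceeds the reward for every $s$.

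We call a density $p$ on $\Theta$ *regular* if it is bounded away from zero near $\theta_0$ and
$$
\sum_{z\in\mathbb Z^d}\ \sup_{t\in z+[0,1)^d}p(t)<\infty .
$$
The sum is finite whenever $p(t)\le C(1+|t|)^{-d-\delta}$ for some $\delta>0$. Thus normal, Laplace and Student densities are regular.

**Theorem 1.** *Assume (A1) and (A2).*

*(i) Suppose that (2) and (A3) hold. Then the model is consistent for every regular $p$. If $m$ is also continuous at $\theta_0$, the total variation distance between $\Pi_n^\star$ and $\Pi_n$ tends to zero almost surely.*

*(ii) Suppose that (2) fails, and that either $d=1$ or $E|X|\log(1+|X|)<\infty$. Let $p$ be regular, with $p(t)\ge ce^{-C|t|}$ on $\Theta$ for some $c,C>0$. Then, almost surely,*
$$
\liminf_{n\to\infty}\Pi_n^\star(|\theta-\theta_0|\le\varepsilon)=0 .
$$

The proposal itself is consistent in both cases, so the failure in (ii) is caused by the augmentation. The proof of (i) shows that, for large $n$, the integrals of $L_n$ over unit cubes are bounded uniformly in $n$ and in the position of the cube. This bound takes the place of a bound on $m$.

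### 2.3 Quantiles

The effect is not due to the sensitivity of the mean to outliers. Fix $u\in(0,1)$ and let $\theta(F)=\inf\{t:F(t)\ge u\}$.

**Theorem 2.** *Let $G$ have a positive density $g$ on $\mathbb R$. Let $F_0$ have a density $f_0$, with $F_0(\theta_0-\zeta)<u<F_0(\theta_0+\zeta)$ for all $\zeta>0$. Let $p$ be a density such that $p/g$ is bounded above and away from zero near $\theta_0$. Then the model is consistent if and only if*
$$
E_{F_0}\log^+\{p(X)/g(X)\}<\infty. \tag{3}
$$
*If $f_0/g$ is bounded near $\theta_0$, the model is consistent for every such $p$ if and only if $\int f_0\log(f_0/g)<\infty$.*

For example, a normal base and a Cauchy subjective prior give an inconsistent posterior for the median of Cauchy data.

## 3 Base distributions for the proposal model

For common bases, (2) is an ordinary moment condition.

**Corollary 1.** *Assume (A1), (A2) and $\Theta=\mathbb R^d$. Below, $c$ and $C$ are positive constants.*

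*(a) If $c\exp(-C|t|^\kappa)\le D(t)\le C\exp(-c|t|^\kappa)$ with $\kappa\ge1$, then (2) is equivalent to $E|X|^\kappa<\infty$. For a normal base, discretized or not, $\kappa=2$.*

*(b) If $D(t)\ge ce^{-C|t|}$, then (2) holds for every $F_0$ satisfying (A2). For $d=1$, no other base has this property.*

*Proof.* In the definition of $\Psi$ we have $-\log(1-s)\ge s>\varepsilon/|x-\theta_0|$. The lower bound on $D$ therefore gives $\Psi(x)\le C'(1+|x|^\kappa)$. Taking $s=1/2$ and using the upper bound gives $\Psi(x)\ge c'|x|^\kappa$ for large $|x|$. This proves (a) and the first claim in (b).

Suppose $d=1$ and the bound in (b) fails. Choose $t_j$ with $|t_j|>\max(1,\varepsilon)$ and $-\log D(t_j)\ge4^j|t_j|$. Let $F_0$ be the mixture of the uniform distributions on $\{2|t_j|\le|x|\le3|t_j|\}$, with weights proportional to $2^{-j}/|t_j|$. Its mean exists and is zero. For $x$ between $2t_j$ and $3t_j$, the choice $s=t_j/x$ gives $\Psi(x)\ge4^j|t_j|$. Hence (2) fails. ∎

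Thus Laplace, Student and Cauchy bases require no more of the data than the existence of the mean. A normal base requires a finite variance, however diffuse the base and however small the precision.

## 4 Examples

### 4.1 Estimating a mean with a normal base and a normal prior

A normal subjective prior is too light-tailed for Theorem 1(ii), but it too can fail.

**Proposition 1.** *Let $d=1$, let $G=\mathrm{Normal}(0,\tau^2)$, and let $p$ be a normal density with variance $\upsilon^2>\tau^2$. Under (A2), the model is consistent if and only if $EX^2<\infty$. Put $R_n=\max_{i\le n}|X_i|$. Almost surely, along every subsequence on which $R_n^2/n\to\infty$,*
$$
|\theta|/R_n\to1\quad\text{in }\Pi_n^\star\text{-probability}.
$$

For Student data with $\nu\in(1,2)$ degrees of freedom and any fixed $A>0$, we have $\Pr(R_n^2\le An)\le\exp(-cn^{1-\nu/2})$. These probabilities are summable, so the conclusion holds along the whole sequence.

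### 4.2 Estimating the mean and variance together

Meng and Stephens combine a discretized normal base with a normal–inverse-gamma prior for $(\mu,\sigma^2)$. The weighting function is then unbounded. Indeed, by Jensen's inequality $\mu^2+\sigma^2$ has an exponential moment under the proposal, whereas it has none under the subjective prior. Theorem 1 justifies the undiscretized form of this model.

**Proposition 2.** *With a normal base, any precision and any normal–inverse-gamma prior, the model is consistent for $(\mu,\sigma^2)$ at every $F_0$ that has a finite variance and at least three support points.*

### 4.3 A bounded weighting function

Assumption (A3) controls the denominator in Eqn. (1). It cannot be omitted, even if $m$ is bounded.

**Proposition 3.** *Let $\theta$ be the mean, $\phi=1$ and $G=\frac12\delta_0+\frac12G_1$, where $G_1$ is symmetric stable of index $1/8$. Let $F_0$ be uniform on $[-1,1]$, and let $p\propto\min(q,1)$. Then $p$ is regular, $m$ is bounded, and (A1), (A2) and (2) hold, but the model is inconsistent.*

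## 5 Discussion and conclusion

Augmentation removes the influence of the base distribution from the marginal prior of $\theta$, but that influence returns through the denominator of the effective likelihood. For means it is measured by halfspace depth, and for quantiles by Kullback–Leibler divergence. For means, a base with exponential or heavier tails removes the resulting restriction on the data.

We have not determined what happens in Theorem 1(ii) when $d\ge2$ and $E|X|\log(1+|X|)=\infty$. Our results also do not cover Dirichlet process mixtures, or augmentation by a nonlinear function of a longer moment vector, such as a single regression coefficient.

## Appendix A Details regarding Section 2.2

### Preliminaries

Translate so that $\theta_0=0$, and let $\mathbb B$ be the closed unit ball. Constants $c,C,\delta$ are positive and may change from line to line. They may depend on the data sequence, but not on $n$. Probabilities concerning posterior draws are conditional on the data.

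We use three standard results.

1. A draw from $\mathrm{DP}(\phi,G)$ is $\sum_iw_i\delta_{Y_i}$, with independent $Y_i\sim G$ and stick-breaking weights built from independent $\mathrm{Beta}(1,\phi)$ fractions (Sethuraman, 1994).
2. The largest discrepancy over halfspaces between a distribution on $\mathbb R^d$ and the empirical distribution of $N$ draws has expectation at most $C_dN^{-1/2}$, and tends to zero almost surely (van der Vaart and Wellner, 1996).
3. A full-dimensional linear image of a log-concave distribution has a log-concave density (Prékopa, 1973).

For $0<b\le a$, the first result and subadditivity of $x^b$ give
$$
E\Big(\int_H|y|\,F(\mathrm dy)\Big)^b\le \frac{\Gamma(b)\Gamma(\phi+1)}{\Gamma(\phi+b)}\int_H|y|^b\,G(\mathrm dy). \tag{4}
$$

A halfspace that contains a convex combination of points contains one of them. Hence $D$ is quasi-concave: its value at a convex combination is at least the smallest of its values at the points.

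If $t\in\Theta$, some ball $t+\rho\mathbb B$ lies in the convex hull of finitely many support points of $G$. Every closed halfspace containing $t$ then contains the ball of radius $\rho$ about one of those points, so $D(t)>0$. By quasi-concavity, $D$ is bounded below on compact subsets of $\Theta$. With $c_0=\inf_{\varepsilon\mathbb B}D>0$, we have
$$
D(sx)\ge c_0(1-s)^{\Psi(x)},\qquad 0\le s<1. \tag{5}
$$

Under $\Pi_n$,
$$
\theta=TM+(1-T)B,\qquad B=\sum_{i\le n}E_iX_i\Big/\sum_{i\le n}E_i. \tag{6}
$$
Here $T\sim\mathrm{Beta}(\phi,n)$, $M$ is the mean of a draw from $\Pi$, the $E_i$ are standard exponential, and all are independent. The variable $B$ is the Bayesian bootstrap mean (Rubin, 1981).

Almost surely, some $d+1$ observations are affinely independent. Their total weight in $B$ is $\mathrm{Beta}(d+1,n-d-1)$, and their normalized contribution is independently uniform on a simplex. The moment of order $-d$ of this beta law is $\binom{n-1}{d}$. For large $n$, therefore, $B$ has a log-concave density $f_n\le Cn^d$, and
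$$
q_n(t)=E\Big[(1-T)^{-d}f_n\Big(\frac{t-TM}{1-T}\Big)\Big]\le Cn^d. \tag{7}
$$

### A lower bound for the induced prior

The prior is the average of the posterior over the prior predictive law. A predictive sequence almost surely contains $d+1$ affinely independent points, so $q$ exists. The predictive law of $d+1$ points dominates a positive multiple of $G^{\otimes(d+1)}$. Hence, almost everywhere,
$$
q(t)\ge c\,E\Big[(1-T_*)^{-d}f\Big(\frac{t-T_*M}{1-T_*}\Big)\Big],\qquad
f(b)=E\Big[\frac{1\{b\in\Delta,\ \mathrm{vol}\,\Delta>0\}}{\mathrm{vol}\,\Delta}\Big]. \tag{8}
$$
Here $T_*\sim\mathrm{Beta}(\phi,d+1)$ is independent of $M$, and $\Delta$ is the convex hull of $d+1$ independent draws from $G$.

The next lemma uses the known link between depth and random convex hulls. Hayakawa, Lyons and Oberhauser (2023) give sharp forms of that link.

**Lemma 1.** *There is $\gamma>0$ such that $f\ge cD^\gamma$ almost everywhere.*

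*Proof.* Suppose $D(b)>0$, and take $N=\lceil CD(b)^{-2}\rceil$ draws from $G$, with $C$ large. With probability at least $1/2$, the halfspace discrepancy is less than $D(b)$. Every closed halfspace containing $b$ then contains a draw, so $b$ lies in the convex hull of the draws.

By (A1), with probability at least $3/4$ all the draws lie in $R\mathbb B$, where $R=CN^{1/a}$. Carathéodory's theorem and a union bound give $\Pr(b\in\Delta\subset R\mathbb B)\ge N^{-d-1}/4$. By Fubini's theorem, $\Pr(b\in\Delta,\ \mathrm{vol}\,\Delta=0)=0$ for almost every $b$. For these $b$, we obtain $f(b)\ge N^{-d-1}(2R)^{-d}/4$. ∎

Restricting (8) to small $T_*$ and bounded $M$ shows that $q$ is bounded below on compact subsets of $\Theta$.

The ratio of the densities of $T$ and $T_*$ at $w$ is at most $Cn^\phi(1-w)^{n-d-1}$. Comparing (7) with (8), the part of $q_n$ arising from an event $\{(T,B)\in\mathcal E\}$ is at most
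$$
C\,q(t)\operatorname*{ess\,sup}_{(w,b)\in\mathcal E}\ n^\phi(1-w)^{n-d-1}\frac{f_n(b)}{f(b)}, \tag{9}
$$
where $0/0=0$.

### The contribution of the data

Let $P_n$ be the convex hull of $X_1,\ldots,X_n$. By (A2), there is $\rho>0$ such that, almost surely, $\rho\mathbb B\subset P_n$ for large $n$. Write $\|b\|=\inf\{s>0:b\in sP_n\}$ for the gauge of $P_n$.

**Lemma 2.** *Almost surely, the following hold for large $n$.*

*(a) For each fixed $\eta>0$, $\Pr(B\notin sP_n+\eta\mathbb B)\le Ce^{-\delta ns}$ for all $0<s\le1$, with $C$ and $\delta$ depending on $\eta$.*

*(b) $f_n(b)\le(1-\|b\|)^{\delta n}$ whenever $1/16\le\|b\|<1$.*

*Proof.* (a) Choose $R$ with $E[|X|;|X|>R]<\eta/32$. For large $n$,
$$
\sum_{|X_i|>R}|X_i|\le\frac{\eta n}{32},\qquad\Big|\sum_{|X_i|\le R}X_i\Big|\le\frac{\eta n}{32}.
$$
By Chernoff's bound, outside an event of probability $Ce^{-\delta n}$ we have $\sum E_i\ge n/2$ and $|\sum_{|X_i|\le R}E_iX_i|\le\eta n/4$.

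Let $\mathcal N$ be the gauge of $sP_n+\eta\mathbb B$. It is subadditive, with $\mathcal N(x)\le|x|/\eta$ and $\mathcal N(X_i)\le1/s$. Since $Ee^{\lambda E_i}\le e^{2\lambda}$ for $0\le\lambda\le1/2$, Chernoff's bound with parameter $s/2$ gives
$$
\Pr\Big(\sum_{|X_i|>R}E_i\,\mathcal N(X_i)>\frac n4\Big)\le\exp\Big(-\frac{sn}8+\frac{sn}{32}\Big).
$$
Outside these two events, $\mathcal N(B)\le1$. This proves (a).

Take $s=\min(1,\eta/\max_{i\le n}|X_i|)$. Then $ns\to\infty$, so (a) shows that $B\to0$ in probability. By (6), the proposal is consistent.

(b) Put $r=1-\|b\|\le15/16$ and $\lambda=r/60$. Log-concavity gives
$$
f_n((1-\lambda)b+\lambda z)\ge\min\{f_n(b),f_n(z)\}\ge f_n(b)f_n(z)/\sup f_n .
$$
We integrate over $z\in\rho\mathbb B$, which eventually has probability at least $1/2$ under $f_n$. This yields
$$
f_n(b)\le Cn^dr^{-d}\Pr\{B\in(1-\lambda)b+\lambda\rho\mathbb B\}.
$$
Choose a linear form $\ell$ with $\ell\le1$ on $P_n$ and $\ell(b)=1-r$. Then $|\ell|\le1$ on $\rho\mathbb B$. The last event therefore implies
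$$
\|B\|\ge\ell(B)\ge1-r-2\lambda\ge\max(1/32,\,1-2r).
$$

We bound its probability in two ways. First, (a) with $s=1/100$ and $\eta=\rho/100$ gives $\Pr(\|B\|\ge1/32)\le Ce^{-\delta n}$.

Second, $0$ has positive depth under $F_0$. So there is $c_1\in(0,1/2)$ such that, for large $n$, every linear form is non-positive at $j=\lceil c_1n\rceil$ or more observations. If $\ell(B)\ge1-2r$, the total weight of $j$ such observations is at most $2r$. That weight is distributed as the $j$th smallest of $n-1$ uniform variables. For $r\le1/2$, the probability is thus at most $2^n(2r)^{c_1n}$.

Using the second bound for $r$ below a small constant, and the first otherwise, gives $f_n(b)\le Cn^dr^{\delta n-d}$. Since $r\le15/16$, decreasing $\delta$ proves (b). ∎

### The contribution of the base distribution

The factor $n^\phi$ in (9) is too large when $T$ is small. The next lemma removes it, at the price of a local average.

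**Lemma 3.** *Fix $\eta>0$ and put $\nu(z)=\Pr(|T_*M-z|\le3\eta,\ T_*\le1/2)$. For large $n$ and all $z$,*
$$
\Pr(|TM-z|\le\eta,\ T\le1/2)\le C\nu(z).
$$

*Proof.* On $(n^{-2/3},1/2]$, the density of $T$ is eventually below that of $T_*$. It remains to treat $T\le n^{-2/3}$.

Split $\phi G$ into its parts outside and inside $\sqrt n\,\mathbb B$. Let $M'$ and $M''$ be the corresponding independent Dirichlet means. By (A1), the outer part has mass $\alpha_n=O(n^{-a/2})$. We may write
$$
TM=WM'+(1-W)VM'',\qquad T=W+(1-W)V,
$$
where $W\sim\mathrm{Beta}(\alpha_n,\phi-\alpha_n+n)$ and $V\sim\mathrm{Beta}(\phi-\alpha_n,n)$, and all four variables are independent. The same representation holds for $T_*M$, with variables $W_*,V_*$ in which $d+1$ replaces $n$. If $\alpha_n=0$, put $W=W_*=0$ and $M'=0$.

When $T\le n^{-2/3}$, the inner term has norm at most $n^{-1/6}\le\eta$. The density ratio of $W$ to $W_*$ is at most $C(n+\phi)^{\alpha_n}$, which is bounded. The probability in question is therefore at most
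$$
C\Pr(|W_*M'-z|\le2\eta,\ W_*\le1/4).
$$
By (4), $E|M''|^a$ is bounded in $n$. So the independent event $\{V_*\le1/4,\ V_*|M''|\le\eta\}$ has probability at least $c$. Together, the two events imply the event defining $\nu(z)$. ∎

### Proof of Theorem 1(i)

By (2) and the Borel–Cantelli lemma, $k_n=\max_{i\le n}\{\Psi(X_i)+|X_i|\}=o(n)$ almost surely. A point $b$ with $\|b\|=s<1$ is a convex combination of the points $sX_i$. So (5) gives
$$
D(b)\ge c_0(1-\|b\|)^{k_n}. \tag{10}
$$

We split the posterior draw (6) into three events.

On $\{\|B\|\ge1/16\}$, Lemmas 1 and 2(b) and Eqn. (10) bound the supremum in (9) by $Cn^\phi(15/16)^{\delta n-\gamma k_n}$. On $\{\|B\|<1/16,\ T>1/2\}$, that supremum is at most $Cn^{\phi+d}2^{-n}(16/15)^{\gamma k_n}$. Both bounds tend to zero. These two events therefore contribute $o(1)$ to $L_n$, uniformly on $\Theta$.

The remaining event is $\mathcal E=\{\|B\|<1/16,\ T\le1/2\}$. Its contribution to the integral of $L_n$ over a unit cube $I$ is $E[q(\theta)^{-1};\ \theta\in I,\ \mathcal E]$.

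Put $\eta=\varepsilon/16$, and partition $\mathbb R^d$ into cubic cells of diameter $\eta$. Suppose that $\mathcal E$ holds and that $TM$ lies in the cell with centre $z$. Evaluate (8) at $t=TM+(1-T)B$, with $f$ replaced by $cD^\gamma$, and restrict the expectation to the event defining $\nu(z)$. The argument of $D$ then has the form $\lambda B+v$, with $0\le\lambda\le2$ and $|v|\le8\eta$. This is the midpoint of $2\lambda B\in[0,4B]$ and $2v\in\varepsilon\mathbb B$, so its depth is at least $c_0D(4B)$. Hence
$$
q(\theta)\ge c\,\nu(z)D(4B)^\gamma. \tag{11}
$$

Given $B$, the condition $\theta\in I$ confines $TM$ to at most $C(1+|B|)$ cells. The pair $(T,M)$ is independent of $B$. Summing over these cells and using Lemma 3 gives
$$
E[q(\theta)^{-1};\ \theta\in I,\ \mathcal E\mid B]\le C\xi_n,\qquad
\xi_n=(1+|B|)\,D(4B)^{-\gamma}\,1\{\|B\|<1/16\}. \tag{12}
$$
Cells with $\nu(z)=0$ have probability zero and can be ignored.

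Let $S$ be the least $s\ge0$ with $B\in sP_n+\eta\mathbb B$. Write $B=Sx+v$, with $x\in P_n$ and $|v|\le\eta$. If $\|B\|<1/16$, then $8S<1/2$, and $4B$ is the midpoint of $8Sx$ and $8v$. By (10), $D(4B)\ge c_0e^{-16k_nS}$. Also $1+|B|\le Ce^{k_nS}$. Lemma 2(a) gives $\Pr(S>s)\le Ce^{-\delta ns}$, and $k_n=o(n)$. Hence $E\xi_n^2\le C$, and for large $n$,
$$
\sup_I\int_{I\cap\Theta}L_n\le C. \tag{13}
$$

Now fix $I$ and $\zeta>0$. We claim that the integral of $L_n$ over $I\cap\Theta\cap\{|t|>\zeta\}$ tends to zero. By (12) and the Cauchy–Schwarz inequality, the event $\mathcal E\cap\{|B|>\eta\}$ contributes at most $C\Pr(|B|>\eta)^{1/2}$, which tends to zero. On $\mathcal E\cap\{|B|\le\eta,\ \theta\in I\}$, only a fixed finite set of cells is involved, and $\nu$ does not depend on $n$. So (11) bounds $1/q(\theta)$ by a constant, and the contribution is at most $C\Pi_n(|\theta|>\zeta)$, which also tends to zero. This proves the claim.

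For regular $p$, Eqn. (13) and dominated convergence over the cubes now give
$$
\int_{|t|>\zeta}pL_n\to0 .
$$
By (A3), $m\ge c$ near $0$, so the denominator in (1) is eventually bounded below. It is finite by (13). Consistency follows.

If $m$ is continuous at $0$, the same limit and the consistency of $\Pi_n$ give $\int|m(\theta)-m(0)|\,\mathrm d\Pi_n\to0$. This implies convergence in total variation. ∎

### Proof of Theorem 1(ii)

By the second Borel–Cantelli lemma, almost surely $\Psi(X_n)>20n$ infinitely often. We work along these $n$. There are $s\in(0,1)$ and a closed halfspace $H$ containing $sX_n$ such that, with $r=1-s$,
$$
s|X_n|>\varepsilon,\qquad G(H)<r^{20n}.
$$
Since $|X_n|=o(n)$,
$$
r^{-n}\ge\exp(\varepsilon n/|X_n|)\to\infty. \tag{14}
$$
Eventually $G(H)<c_0$, so $H$ misses $\varepsilon\mathbb B$. Write $H=\{y:\langle\omega,y\rangle\ge h\}$, with $|\omega|=1$ and $h>\varepsilon$.

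Under $\Pi_n$ we have $\theta=VX_n+(1-V)\theta'$. Here $V\sim\mathrm{Beta}(1,N)$ with $N=n-1+\phi$, and $\theta'$ is an independent draw of the mean under $\Pi_{n-1}$. Let
$$
\mathcal A=\{r^3\le1-V\le r^2,\ |\theta'|\le\varepsilon/2\}.
$$
For large $n$, $\Pr(\mathcal A)\ge(r^{2N}-r^{3N})/2\ge r^{3n}$. On $\mathcal A$ we have $s(1+r)\le V\le3s$. Since $\langle\omega,X_n\rangle\ge h/s$, it follows that $\theta$ almost surely lies in
$$
J=\{t\in\Theta:\ \langle\omega,t\rangle\ge h+r\varepsilon/2,\ |t|\le4s|X_n|\}.
$$

We need three estimates, each valid for large $n$.

1. On $J$, $p\ge ce^{-4Cs|X_n|}\ge cr^{4C|X_n|}\ge r^n$.

2. If $\theta(F)\in J$, then $\int_H|y|\,F(\mathrm dy)\ge r\varepsilon/2$. Markov's inequality, Eqn. (4) with $b=a/2$, and the Cauchy–Schwarz inequality give $\int_Jq\le Cr^{-a/2}G(H)^{1/2}\le r^{9n}$.

3. The part $\tilde q_n$ of $q_n$ arising from $\mathcal A$ satisfies $\tilde q_n\le r^{-n}$. If $d=1$, conditioning on $\theta'$ gives $\tilde q_n\le2N/|X_n|$, and (14) applies. If $E|X|\log(1+|X|)<\infty$, then $|X_n|=o(n/\log n)$. By (14), $r^{-n}$ then exceeds every power of $n$, and (7) applies.

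By the Cauchy–Schwarz inequality and estimates 2 and 3,
$$
r^{6n}\le\Big(\int_J\tilde q_n\Big)^2\le\int_Jq\,\int_J\frac{\tilde q_n^2}{q}\le r^{8n}\int_JL_n .
$$
Estimate 1 now gives $\int_JpL_n\ge r^{-n}\to\infty$. On the other hand, $\int_{\varepsilon\mathbb B}pL_n\le\sup_{\varepsilon\mathbb B}m<\infty$, because $p$ is bounded and $q$ is bounded below there. The result follows from (1). ∎

## Appendix B Details regarding Section 2.3

Put $N=n+\phi$. For $0<\alpha<N$, let $Z\sim\mathrm{Beta}(\alpha,N-\alpha)$, and define $\beta_n(\alpha)=\Pr(Z\ge u)$ and $\Lambda=\log\{Z/(1-Z)\}$. With $F_n$ the empirical distribution function,
$$
\Pi_n(\theta\le t)=\beta_n\{\phi G(t)+nF_n(t)\},\qquad
\beta_n'(\alpha)=\mathrm{Cov}(1\{Z\ge u\},\Lambda)>0 .
$$
So the law of $\theta$ under $\Pi_n$ consists of atoms at the observations and a part with density $\phi g\beta_n'$.

The beta integral shows that $\beta_0$ extends analytically to $\alpha=0$, with a simple zero coming from the factor $1/\Gamma(\alpha)$. The same holds for $1-\beta_0$ at $\alpha=\phi$. Thus $c\le\beta_0'\le C$, and $m$ lies between constant multiples of $p/g$.

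Fix $\delta>0$ and suppose $\alpha\le(u-\delta)N$. For large $n$, Chernoff's bound for gamma variables gives
$$
\Pr(Z\ge u)\le\frac{E[Z;Z\ge u]}u=\frac{\alpha}{uN}\Pr\{\mathrm{Beta}(\alpha+1,N-\alpha)\ge u\}\le\frac\alpha{uN}e^{-cn}.
$$
The digamma formula for $E\Lambda$ gives $|E\Lambda|\le1/\alpha+C\log N$. Also $E[\Lambda^2;Z\ge u]\le CE(1-Z)^{-1}\le C$. Therefore
$$
\beta_n'(\alpha)\le C\Pr(Z\ge u)^{1/2}+|E\Lambda|\Pr(Z\ge u)\le Ce^{-cn}.
$$
The case $\alpha\ge(u+\delta)N$ is symmetric.

Fix $\zeta>0$. By the strong law, there is $\delta>0$ such that, for large $n$, one of these two cases applies at every $t$ with $|t-\theta_0|\ge\zeta$. Treating the continuous part and the atoms separately gives
$$
\int_{|\theta-\theta_0|>\zeta}m\,\mathrm d\Pi_n\le Ce^{-cn}\Big\{1+\max_{i\le n}m(X_i)\Big\}.
$$
For small $\zeta$, the integral over $|\theta-\theta_0|\le\zeta$ is eventually bounded above and away from zero. Under (3), $\max_{i\le n}\log^+m(X_i)=o(n)$ almost surely, and consistency follows.

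If (3) fails, then almost surely $\limsup n^{-1}\log m(X_n)=\infty$. The quantile equals $X_n$ whenever the weight of $X_n$ exceeds $\max(u,1-u)$. Hence $\Pi_n(\theta=X_n)\ge\min(u,1-u)^{n-1+\phi}$. The denominator in (1) is therefore unbounded, and the model is inconsistent.

Finally, Jensen's inequality gives $E_{F_0}\log(1+p/g)\le\log2+\int f_0\log(f_0/g)$. So a finite divergence implies (3) for every $p$. If the divergence is infinite, $p=(f_0+g)/2$ meets the local conditions and violates (3). ∎

## Appendix C Details regarding assumption (A3) and Section 4

### Sufficient conditions for (A3)

Suppose $G$ has a bounded density. Conditioning on the weights, and on all atoms except the heaviest, gives $q\le CE(\max_iw_i)^{-d}$. If $\max_iw_i\le x\le1/(2j)$, the first $j$ stick-breaking fractions are all at most $2x$. This has probability $O(x^j)$. Taking $j=d+1$ shows that the expectation is finite.

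Suppose instead that $d=1$ and $\theta_0$ lies in a gap of the support of $G$. Splitting $G$ at the gap gives $M=WM_++(1-W)M_-$, where $W$ is an independent beta variable. Its density is at most $C/\{w(1-w)\}$. Hence $q(t)\le CE\{(t-M_-)^{-1}+(M_+-t)^{-1}\}$, which is bounded near $\theta_0$.

### Proof of Proposition 1

If $EX^2<\infty$, apply Theorem 1(i) and Corollary 1. Otherwise $\limsup R_n^2/n=\infty$ almost surely, so it suffices to prove the last assertion. Write $R=R_n$ and suppose $n=o(R^2)$.

Given the weights, $M$ is normal with variance $\tau^2\sum w_i^2$. The sum is at most one and has one in its support. Hence $\log q(t)\sim-t^2/(2\tau^2)$ as $|t|\to\infty$. It follows that $\log m(t)\sim\kappa t^2$, where $\kappa=(\tau^{-2}-\upsilon^{-2})/2>0$. Moreover, $m$ is locally bounded.

Fix $\zeta\in(0,1)$. With $\Pi_n$-probability at least $\frac12(\zeta/2)^{n-1+\phi}$, the most extreme observation has weight at least $1-\zeta/2$ and the mean of the remainder lies in $[-R,R]$. In that case $|\theta|\ge(1-\zeta)R$. Since $\zeta$ is arbitrary, the denominator in (1) is at least $\exp\{\kappa R^2-o(R^2)\}$.

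The set $\{|\theta|\le(1-\zeta)R\}$ contributes at most $\exp\{\kappa(1-\zeta)^2R^2+o(R^2)\}$, which is negligible in comparison.

For $0\le b\le R$, restrict the two draws defining $f$ to $[-1,0]$ and $[R,R+1]$. By symmetry, this gives $f\ge\exp\{-R^2/(2\tau^2)-o(R^2)\}$ on $[-R,R]$. By (9), $L_n\le\exp\{R^2/(2\tau^2)+o(R^2)\}$. So $\{|\theta|\ge(1+\zeta)R\}$ contributes at most
$$
\exp\Big\{\frac{R^2}{2\tau^2}-\frac{(1+\zeta)^2R^2}{2\upsilon^2}+o(R^2)\Big\},
$$
which is also negligible. ∎

### Proof of Proposition 2

We apply Theorem 1(i) with $h(x)=(x,x^2)$, so that $t=(t_1,t_2)=(\mu,\mu^2+\sigma^2)$. Assumptions (A1) and (A2) are immediate.

*Regularity.* If the inverse-gamma shape is $\alpha>0$, then $p(t)\le C(1+t_2)^{-\alpha-3/2}$ on $\Theta=\{t_2>t_1^2\}$. There are $O(\sqrt j)$ unit cubes meeting $\Theta$ at height $j\ge1$, so $p$ is regular.

*Condition (2).* Let $Z$ be uniform on $[\mu-\sqrt3\sigma,\mu+\sqrt3\sigma]$. A closed halfspace containing $t$ corresponds to a set $\{\ell\ge0\}$, where $\ell$ is a non-constant polynomial of degree at most two with $E\ell(Z)\ge0$. Put $\xi=\ell(Z)-E\ell(Z)$. Equivalence of norms on quadratics gives $E\xi^+=E|\xi|/2\ge c\sup|\xi|$, with an absolute constant $c$. So $\Pr\{\ell(Z)\ge0\}\ge c$, and therefore $D(t)\ge c\sigma e^{-Ct_2}$.

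At $t=(1-s)\theta_0+sh(x)$ we have $\sigma^2\ge(1-s)\sigma_0^2$ and $t_2\le C+sx^2$, where $\sigma_0^2$ is the true variance. It follows that $\Psi(h(x))\le C(1+x^2)$.

*Assumption (A3).* Under the proposal, $\sigma^2=\sum_{i<j}w_iw_j(Y_i-Y_j)^2$. If $\sigma^2\ge\sigma_0^2/2$, some pair satisfies
$$
(ij)^2w_iw_j(Y_i-Y_j)^2\ge c. \tag{15}
$$
Given the weights and the other atoms, the map $(Y_i,Y_j)\mapsto t$ is at most two-to-one, with Jacobian $2w_iw_j|Y_i-Y_j|$. The density of the pair is at most $C\exp\{-c(Y_i-Y_j)^2\}$. Multiplying by the square of the left side of (15) shows that this pair contributes at most $C(ij)^4w_iw_j$ to the conditional density of $t$. Thus, near $\theta_0$,
$$
q\le CE\Big(\sum_ii^4w_i\Big)^2\le CE\sum_ii^8w_i<\infty .\qquad∎
$$

### Proof of Proposition 3

Assumptions (A1) and (A2) are immediate, and (2) follows from Corollary 1(b).

By stability, $M$ is distributed as $A^8Y$. Here $Y\sim G_1$ is independent of $A=\sum_{i:Y_i\ne0}w_i^{1/8}$, and $0<EA<\infty$. So $q$ is symmetric and unimodal, and $\Pr(|M|>y)$ lies between constant multiples of $y^{-1/8}$ for $y\ge1$.

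Also $M=UM_1$, where $U\sim\mathrm{Beta}(1/2,1/2)$ is independent of the Dirichlet mean $M_1$ with parameter $G_1/2$. The density of $M_1$ is positive, symmetric and unimodal. Hence, near zero,
$$
q(t)\ge cE[U^{-1};U\ge|t|]\ge c|t|^{-1/2}.
$$
It follows that $p$ is regular, that $m(t)\le C\min(1,|t|^{1/2})$, and that $m\ge c$ on $\{|t|\ge1\}$.

By the law of the iterated logarithm, $EB^2=O(n^{-1}\log\log n)$ almost surely. Eqn. (6) then gives
$$
\int m\,\mathrm d\Pi_n\le CE|B|^{1/2}+CE\min(1,|TM|^{1/2})=O(n^{-1/8}),
$$
whereas
$$
\int_{|\theta|\ge1}m\,\mathrm d\Pi_n\ge c\Pr(|TM|\ge2)\ge cn^{-1/8}.
$$
Hence $\liminf\Pi_n^\star(|\theta|\ge1)>0$ almost surely. ∎

## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.

Bornn, L., Shephard, N. and Solgi, R. (2019). Moment conditions and Bayesian non-parametrics. *J. R. Statist. Soc. B* 81, 5–43.

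Diaconis, P. and Freedman, D. (1986). On the consistency of Bayes estimates. *Ann. Statist.* 14, 1–26.

Doss, H. (1985). Bayesian nonparametric estimation of the median; Part II: Asymptotic properties of the estimates. *Ann. Statist.* 13, 1445–1464.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* 1, 209–230.

Freedman, D. A. (1963). On the asymptotic behavior of Bayes' estimates in the discrete case. *Ann. Math. Statist.* 34, 1386–1403.

Gaffi, F., Lijoi, A. and Prünster, I. (2025). Random probability measures with fixed mean distributions. *Ann. Appl. Probab.*

Hayakawa, S., Lyons, T. and Oberhauser, H. (2023). Estimating the probability that a given vector is in the convex hull of a random sample. *Probab. Theory Related Fields* 185, 705–746.

Kessler, D. C., Hoff, P. D. and Dunson, D. B. (2015). Marginally specified priors for non-parametric Bayesian estimation. *J. R. Statist. Soc. B* 77, 35–58.

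Meng, V. Y. and Stephens, D. A. (2022). Targeting functional parameters with semiparametric Bayesian inference. arXiv:2204.09862.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

Ray, K. and van der Vaart, A. (2021). On the Bernstein–von Mises theorem for the Dirichlet process. *Electron. J. Statist.* 15, 2224–2246.

Rubin, D. B. (1981). The Bayesian bootstrap. *Ann. Statist.* 9, 130–134.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4, 10–26.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* 4, 639–650.

Tukey, J. W. (1975). Mathematics and the picturing of data. *Proc. Int. Congress of Mathematicians, Vancouver*, vol. 2, 523–531.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
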